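# On Deep Domain Adaptation: The Best Transfer Gap and the Price of Invertibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep domain adaptation reuses a source predictor by mapping target data into the source domain. Le, Nguyen, Ho, Bui and Phung bounded the resulting change in risk, for bijective maps and binary labels, by a total variation term plus a pointwise label mismatch. Whatever the map, such a bound is at least a Wasserstein distance $W$ between the laws of the two supervisors. We replace $W$ by a smaller and optimal quantity, a deficiency $\delta$ in the sense of Le Cam, and prove two results on the size of this improvement. First, if the deficiencies in the two directions sum to at most $\varepsilon$, the worst-case gap of the best bijection is of order $\min\{1,\sqrt{\varepsilon\log K}\}$ for $K$ classes. For every compact label space, metric entropy determines this quantity up to a logarithm. Second, for binary labels and a $\beta$-Hölder target supervisor in dimension $d$ that satisfies a margin condition, a map learned from $n$ target labels has gap at most $\delta+O(n^{-2\beta/(2\beta+d)}+n^{-2/5})$, and this rate is minimax optimal. Pointwise bounds and injective maps cannot beat $n^{-\beta/(2\beta+d)}$, even when a perfect bijection exists.

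## 1 Introduction

In domain adaptation, a predictor is trained on a source domain where labels are plentiful and deployed on a target domain where they are scarce. Deep methods connect the two domains by a learned transformation. They train it to match the data distributions, and often add reconstruction losses to keep it invertible.

Le et al. [1] gave a theoretical basis for this practice by extending a bound of Ben-David et al. [2]. Their main result (Theorem 2 in [1]) concerns binary labels, a loss bounded by $M$, and a bijection $T$ from the target to the source. It states that the target risk of $h\circ T$ and the source risk of $h$ differ by at most

$$
M\Big(\mathrm{TV}(\mathbb P^s,T_\#\mathbb P^t)+\min\big\{\mathbb E_{T_\#\mathbb P^t}\|\Delta p\|_1,\ \mathbb E_{\mathbb P^s}\|\Delta p\|_1\big\}\Big),\tag{1}
$$

where $\Delta p=p^t(\cdot\mid T^{-1}x)-p^s(\cdot\mid x)$. They then ask which transformation makes this bound smallest.

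Later work developed bounds of the same shape [3, 5]. The work [4] showed that the smallest pointwise label mismatch is a Wasserstein distance $W$ on the simplex. Chen and Xia [6] treat general label spaces and average the mismatch over a transport plan, so their label term is also at least $W$. The works [7, 8] allow non-invertible maps, but do not determine the best value over all maps.

A second line of work is the comparison of experiments of Blackwell [9] and Le Cam [10]. It is closely related to barycentric optimal transport [11], and it has been applied to feature learning [12] and to transfer learning [13]. For finitely many labels, Le Cam's distance is known to induce the weak topology on laws of posteriors [14]; see [15] for a version with games. We know of no sharp quantitative comparison that tracks the label space.

In this paper, we strengthen (1) to arbitrary maps and label spaces and optimize it over the map (Proposition 1 and Theorem 3). The optimum is a deficiency $\delta\le W$, which can vanish while (1) stays bounded away from zero for every $T$. This step adapts classical ideas. Our main contributions are the two theorems that build on it. Theorem 4 compares $W$ with the deficiencies for every compact label space, and so measures what is lost by requiring invertibility. Theorem 6 gives the minimax rate at which the improved bound can be reached from target labels. In dimension at least three, this rate is the square of the lower bound that we prove for (1).

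## 2 Main Results

The data spaces $\mathcal X^s,\mathcal X^t$ are standard Borel, and the data distributions $\mathbb P^s,\mathbb P^t$ are atomless, as they are when densities exist. All maps are measurable.

Labels lie in a compact metric space $(\mathcal Y,\rho)$ of diameter 1. Let $\mathcal P$ be the set of probability measures on $\mathcal Y$. We write $\langle f,p\rangle=\int f\,dp$ and use the Wasserstein metric

$$\|p-q\|=\sup\{\langle f,p-q\rangle: f\text{ is 1-Lipschitz}\}.$$

For $K$ classes we take $\rho(y,y')=\mathbf 1_{y\ne y'}$, so that $\|p-q\|=\frac12\|p-q\|_1$. For labels in $\{0,1\}$ we identify $p$ with $p(\{1\})\in[0,1]$.

The supervisors are $\eta^s(x)=p^s(\cdot\mid x)$ and $\eta^t(x)=p^t(\cdot\mid x)$. Their laws on $\mathcal P$ under $\mathbb P^s$ and $\mathbb P^t$ are $\mu^s$ and $\mu^t$. For a loss $\ell:\mathcal Y\times\mathbb R\to\mathbb R$, let $R^s,R^t$ be the expected losses. Given $h:\mathcal X^s\to\mathbb R$ and $T:\mathcal X^t\to\mathcal X^s$, we study, as in [1],

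$$\Delta R(h,h\circ T)=|R^t(h\circ T)-R^s(h)|.$$

Let $\mathbb P^\#=T_\#\mathbb P^t$ and $\eta^\#(z)=\mathbb E[\eta^t(X)\mid T(X)=z]$ with $X\sim\mathbb P^t$. We call $T$ *aligning* if $\mathbb P^\#=\mathbb P^s$. Logarithms are natural. All proofs are in the supplementary material.

### 2.1 Gap under an arbitrary transformation

We make the following assumption on the loss.

**(A.1)** $0\le\ell\le M$ and $|\ell(y,a)-\ell(y',a)|\le M\rho(y,y')$.

In classification, the second condition follows from the first. Let $G(T)$ be the supremum of $\Delta R(h,h\circ T)$ over all $h$ and all losses satisfying (A.1) with $M=1$. It is the smallest quantity that could replace the bracket in (1). Define also

$$B(T)=\mathrm{TV}(\mathbb P^s,\mathbb P^\#)+\int\|\eta^s-\eta^\#\|\,d(\mathbb P^s\wedge\mathbb P^\#).$$

**Proposition 1.** *Under (A.1), $\Delta R(h,h\circ T)\le M\,B(T)$ for every $T$ and $h$. Moreover, $G(T)\le B(T)\le3G(T)$, and $G(T)=B(T)$ if $T$ is aligning.*

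**Remark 2.** For a bijection, $\eta^\#=\eta^t\circ T^{-1}$. Since $\mathbb P^s\wedge\mathbb P^\#$ lies below both measures, Proposition 1 gives (1) for nonnegative losses with the label term halved. For general $T$, Jensen's inequality shows that $B(T)$ is at most the *pointwise bound*

$$B_{\rm pt}(T)=\mathrm{TV}(\mathbb P^s,\mathbb P^\#)+D(T),\qquad D(T)=\mathbb E_{\mathbb P^t}\|\eta^s\circ T-\eta^t\|.$$

The label term $D(T)$ is the one studied in [4]. In $B$, unlike in $D$, mismatches at points with the same image can cancel.

### 2.2 Optimization over the transformation

Let $\mathcal L$ be the set of bounded losses that are 1-Lipschitz in $y$, and let $R^s_*(\ell),R^t_*(\ell)$ be the Bayes risks. The two *deficiencies* are

$$\delta=\sup_{\ell\in\mathcal L}\{R^t_*(\ell)-R^s_*(\ell)\},\qquad\delta'=\sup_{\ell\in\mathcal L}\{R^s_*(\ell)-R^t_*(\ell)\}.$$

Let $W$ be the 1-Wasserstein distance between $\mu^s$ and $\mu^t$ on $(\mathcal P,\|\cdot\|)$. Then $0\le\delta,\delta'\le W\le1$.

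For a fixed loss and hypothesis set $\mathcal H^s$, we sometimes assume:

**(A.2)** The maps $x\mapsto\ell(\cdot,h(x))$, $h\in\mathcal H^s$, form a totally bounded subset of $L^1(\mathbb P^s;C(\mathcal Y))$.

This holds for VC classes with the 0–1 loss. By dominated convergence, it also holds for a bounded continuous loss and a fixed network with continuous activations and bounded weights.

**Theorem 3.**

1. *$\inf_TB(T)=\delta$, and the infimum may be restricted to aligning maps.*
2. *$\inf_TB_{\rm pt}(T)=\inf_{T\text{ injective}}B(T)=W$, and both infima may be restricted to aligning bijections.*
3. *Assume (A.1) and (A.2). For every aligning $T$ and $\varepsilon>0$, there is an aligning bijection $T'$, constructed from $T$ without using $\eta^t$, such that*
$$\sup_{h\in\mathcal H^s}\Delta R(h,h\circ T')\le M\,B(T)+\varepsilon.$$

Part 1 is a form of the randomization criterion [10, 11], with deterministic maps in place of kernels. Part 2 is essentially due to [4]. Part 3 follows the idea that invertible maps are weakly dense among Markov operators [16].

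Thus (1) is at least $MW$ for every $T$, whereas the gap can be brought down to $M\delta+\varepsilon$. Under (A.2), this can be done with a bijection, within the setting of [1]. If a single aligning bijection must serve all hypotheses and losses, its best gap is exactly $W$.

We next ask how large $W$ can be when the domains are nearly interchangeable under non-invertible maps. Define the *price of invertibility*

$$\omega(\varepsilon)=\sup\{W:\ \delta+\delta'\le\varepsilon\},\qquad0<\varepsilon\le1,$$

where the supremum is over all pairs of domains with label space $\mathcal Y$. Let $N(r)$ be the least number of closed balls of radius $r$ that cover $\mathcal Y$.

**Theorem 4.** *For every pair of domains and every integer $J\ge1$,*

$$W\le\delta+2^{1-J}+28\sqrt{\delta+\delta'}\ \sum_{j=1}^J\sqrt{2^{-j}\log N(2^{-j-2})}.\tag{2}$$

*Hence, up to an arbitrarily small error, one aligning bijection makes $\Delta R/M$ at most the right side of (2), for all hypotheses and all losses satisfying (A.1). Conversely, for every $\mathcal Y$,*

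$$\omega(\varepsilon)\ge\frac1{32}\sup_{r>0}\min\Big\{r,\sqrt{\varepsilon\,r\log N(r)}\Big\},\tag{3}$$

*and the pairs of domains that prove (3) have $\delta=0$.*

**Corollary 5.** *The bounds on $\omega(\varepsilon)$ given by (2) and (3) always agree within a factor $O(\log(2/\varepsilon))$. They agree within constants in the following cases, and the constants are universal in the first two.*

| Label space | Order of $\omega(\varepsilon)$ |
|---|---|
| $K\ge2$ classes | $\min\{1,\sqrt{\varepsilon\log K}\}$ |
| A ball in any $m$-dimensional normed space | $\min\{1,\sqrt{\varepsilon m}\}$ |
| $\log N(r)\asymp r^{-\alpha}$ as $r\to0$, with $0<\alpha<1$ | $\varepsilon^{1/2}$ |
| $\log N(r)\asymp r^{-\alpha}$ as $r\to0$, with $\alpha>1$ | $\varepsilon^{1/(1+\alpha)}$ |

Corollary 5 of [1] says that a bijection with vanishing bound gives perfect transfer. Theorem 4 is a quantitative converse: good transfer in both directions, by any maps, forces a bijection with a small bound. This converse weakens as the number of classes grows. Two $K$-class domains can admit maps in both directions with gap $O(1/\log K)$ while every bijection has a gap of constant order.

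### 2.3 Learning the transformation from target labels

Like the label term in (1), the deficiency depends on the target supervisor. We therefore consider the situation of the class-alignment experiment in [1], where some target labels are available.

Labels are binary. The learner knows the source domain, which is arbitrary, and the distribution $\mathbb P^t$. It observes $n$ independent labeled target examples and returns a map $\widehat T$. Fix $d\ge2$, $\beta\in(0,1]$ and $\kappa\ge4$, all known to the learner.

**(A.3)** $\mathcal X^t=[0,1]^d$, the density of $\mathbb P^t$ lies in $[1/\kappa,\kappa]$, $|\eta^t(x)-\eta^t(x')|\le\kappa\|x-x'\|_\infty^\beta$, and $\mu^t$ has a density at most $\kappa$.

The last condition is the margin condition of [18] with exponent one, imposed at every threshold. Let $\gamma_n=n^{-\beta/(2\beta+d)}$.

**Theorem 6.** *There are constants $c,C>0$, depending only on $d,\beta,\kappa$, such that the following hold for all large $n$.*

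1. *Some learner returns an aligning map such that, under (A.3),*
$$\mathbb E\,G(\widehat T)=\mathbb E\,B(\widehat T)\le\delta+C(\gamma_n^2+n^{-2/5}).$$
2. *For every learner, some pair of domains satisfying (A.3) has*
$$\mathbb E\,G(\widehat T)\ge\delta+c(\gamma_n^2+n^{-2/5}).$$
3. *For every learner, some pair satisfying (A.3) admits a bijection with $B_{\rm pt}=0$ and yet has $\mathbb E\,B_{\rm pt}(\widehat T)\ge c\gamma_n$. If the learner returns injective maps, then also $\mathbb E\,G(\widehat T)\ge c\gamma_n$.*

Combining this with Theorem 3(3) and Remark 2 gives a direct comparison with (1).

**Corollary 7.** *Under (A.1)–(A.3), a learned aligning bijection satisfies*

$$\mathbb E\sup_{h\in\mathcal H^s}\Delta R(h,h\circ\widehat T)\le M\big(\delta+C(\gamma_n^2+n^{-2/5})\big).$$

*In contrast, (1) is always at least $MW\ge M\delta$. For every learner of bijections, the expectation of (1) is at least $cM\gamma_n$ on some pair with $W=0$.*

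**Further discussion.** To learn a good bijection for all hypotheses, one must estimate the target supervisor pointwise. A non-invertible map needs only to sort the target points into groups and estimate the average label of each group. Sorting errors have a second-order effect, which gives the term $\gamma_n^2$. Balancing the width of the groups against the error in their averages gives $n^{-2/5}$.

Our model does not assume that the correct correspondence between the domains is an optimal transport map. Rates for transfer through such maps are studied in [17]. The maps we construct are only measurable, and we make no claim about the size of a network that represents them.

## 3 Synthetic Examples

We illustrate the results with exact calculations rather than experiments.

**Different separations.** Let both domains have balanced classes and unit-variance Gaussian class distributions on $\mathbb R$. The means are $\pm\frac12$ in the source and $\pm2$ in the target. Rescaling a target example and adding independent noise produces a source example with the same label, so $\delta=0$.

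The Bayes errors are about $0.309$ and $0.023$. Since $p\mapsto\min(p,1-p)$ is 1-Lipschitz, $W>0.28$. Thus (1) exceeds $0.28M$ for every bijection, while our bound can be made arbitrarily small.

**Different class proportions.** In the synthetic experiment of [1], the separation is the same in both domains and the class proportion changes from $\frac12$ to $\frac23$. Then $\mu^t$ stochastically dominates $\mu^s$, so $W$ is the difference of their means, $\frac16$. The loss $\ell(y,a)=y$ gives $\delta\ge\frac16$. Here $\delta=W$, and invertibility costs nothing at the population level.

**Number of labels.** Take $d=10$ and $\beta=1$. By Theorem 6, order $\varepsilon^{-6}$ target labels are necessary and sufficient for a gap of $\delta+\varepsilon$. Making (1) smaller than $M\varepsilon$ can require order $\varepsilon^{-12}$ labels even when $W=0$.

## 4 Conclusion

The best gap that an aligning transformation can achieve is the deficiency $\delta$, while bounds based on pointwise label mismatch cannot go below $W$. We compared these quantities sharply for classification and vector regression, and found the minimax rate at which $\delta$ can be approached from target labels. Two questions remain open here: removing the logarithmic factor in Corollary 5 for general label spaces, and extending Theorem 6 beyond binary labels.

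# Supplementary Material

## A Background and proof of Proposition 1

Any two atomless standard Borel probability spaces are related by a measure-preserving Borel bijection [19, Theorem 17.41]. In particular, such a space can be pushed forward to any standard Borel probability space, and can be split into pieces of prescribed masses. In finite partitions, we always merge null cells into a cell of positive mass.

Fix a sequence $f_1,f_2,\dots$ that is uniformly dense in the 1-Lipschitz functions $\mathcal Y\to[0,1]$. Since $\mathcal Y$ has diameter 1, $\|p-q\|=\sup_i\langle f_i,p-q\rangle$. When we define a loss only at some integer predictions, all other predictions are treated as prediction 1.

For $\ell\in\mathcal L$, put $\phi_\ell(p)=-\inf_a\langle\ell(\cdot,a),p\rangle$. This function is convex and 1-Lipschitz. Countably many $a$ suffice in the infimum because $C(\mathcal Y)$ is separable. Hence $R^s_*(\ell)=-\int\phi_\ell\,d\mu^s$, and likewise for the target, so

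$$\delta=\sup_{\ell\in\mathcal L}\int\phi_\ell\,d(\mu^s-\mu^t),\qquad\delta'=\sup_{\ell\in\mathcal L}\int\phi_\ell\,d(\mu^t-\mu^s).\tag{4}$$

Write $\delta(q)$ for the value of $\delta$ when $\eta^t$ is replaced by $q:\mathcal X^t\to\mathcal P$. By (4),

$$|\delta(q)-\delta(q')|\le\mathbb E_{\mathbb P^t}\|q-q'\|.\tag{5}$$

**Proof of Proposition 1.** By scaling, take $M=1$. Write $\mathrm{TV}=\mathrm{TV}(\mathbb P^s,\mathbb P^\#)$ and $\nu=\mathbb P^s\wedge\mathbb P^\#$. Conditioning on $T(X)$ gives $R^t(h\circ T)=\int\langle\ell(\cdot,h),\eta^\#\rangle\,d\mathbb P^\#$. Both $\mathbb P^s-\nu$ and $\mathbb P^\#-\nu$ have mass $\mathrm{TV}$, and $0\le\ell\le1$. Therefore

$$\Big|R^t(h\circ T)-R^s(h)-\int\langle\ell(\cdot,h),\eta^\#-\eta^s\rangle\,d\nu\Big|\le\mathrm{TV}.$$

This proves $G\le B$.

Next take $\ell(\cdot,i)=f_i$, and let $h(x)$ be the first index that attains $\|\eta^\#(x)-\eta^s(x)\|$ within $\varepsilon$. Letting $\varepsilon\to0$ gives $G\ge B-2\,\mathrm{TV}$. Losses that ignore the label give $G\ge\mathrm{TV}$. Hence $B\le3G$, and $G=B$ when $\mathrm{TV}=0$. ∎

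## B Proof of Theorem 3

**Lemma 8.** *Let $q:\mathcal X^t\to\mathcal P$ equal $q_j$ on the cell $A_j$ of a finite partition, and let $a_j=\mathbb P^t(A_j)$. There are functions $w_j\ge0$ on $\mathcal X^s$ with $\sum_jw_j=1$ and $\int w_j\,d\mathbb P^s=a_j$ such that*

$$\int\Big\|\sum_jw_jq_j-\eta^s\Big\|\,d\mathbb P^s\le\delta(q).$$

*Proof.* The admissible weights $w$ form a convex, weak*-compact set in a finite power of $L^\infty(\mathbb P^s)$. The left side is the supremum of

$$\Psi(w,F)=\int\Big\langle F(x),\sum_jw_j(x)q_j-\eta^s(x)\Big\rangle\,d\mathbb P^s(x)$$

over the convex set of simple maps $F$ from $\mathcal X^s$ to the 1-Lipschitz functions. The function $\Psi$ is affine and continuous in each argument, with the $L^1$ topology on $F$. By the minimax theorem [20], which needs compactness on one side only, $\min_w\sup_F\Psi=\sup_F\min_w\Psi$.

Fix $F$, equal to $F_i$ on a cell $U_i$ of mass $u_i$. Minimizing $\int\sum_jw_j\langle F,q_j\rangle\,d\mathbb P^s$ is a finite transport problem with marginals $(u_i),(a_j)$ and costs $\langle F_i,q_j\rangle$. By linear programming duality, its value is

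$$\sum_iu_ic_i+\sum_ja_j\min_i\{\langle F_i,q_j\rangle-c_i\}$$

for some numbers $c_i$.

Set $\ell(\cdot,i)=F_i-c_i$, so that $\ell\in\mathcal L$, and set $h=i$ on $U_i$. Then $\min_w\Psi(w,F)$ is the Bayes risk of $\ell$ under the supervisor $q$, minus $R^s(h)$. This is at most $\delta(q)$. ∎

**Part 1.** Let $\mu^\#$ be the law of $\eta^\#$ under $\mathbb P^\#$. A maximal coupling of $\mathbb P^s$ and $\mathbb P^\#$ shows that

$$W_1(\mu^s,\mu^\#)\le B(T).\tag{6}$$

By Jensen's inequality, $\int\phi_\ell\,d\mu^\#\le\int\phi_\ell\,d\mu^t$. Together with (4) and (6), this gives $\delta\le B(T)$.

Conversely, $\mathcal P$ is compact, so there is a simple $q$ with $\|q-\eta^t\|\le\varepsilon$ almost everywhere. Take the weights of Lemma 8, and let $T$ push $\mathbb P^t(\cdot\mid A_j)$ to $w_j\mathbb P^s/a_j$ for each $j$. Then $T$ is aligning, and $\Pr(X\in A_j\mid T(X)=z)=w_j(z)$. So $\eta^\#$ is within $\varepsilon$ of $\sum_jw_jq_j$. By (5), $B(T)\le\delta(q)+\varepsilon\le\delta+2\varepsilon$.

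**Part 2.** An injective Borel map has a Borel inverse on its image. For such a map $\mu^\#=\mu^t$, so (6) gives $B(T)\ge W$. For any $T$, the triangle inequality through the law of $\eta^s\circ T$ gives $B_{\rm pt}(T)\ge W$.

Conversely, partition $\mathcal P$ into finitely many sets $C_i$ of diameter at most $\varepsilon$. Let $\pi_{ij}$ be the mass of $C_i\times C_j$ under an optimal coupling of $\mu^s$ and $\mu^t$. Split each $\{\eta^s\in C_i\}$ and each $\{\eta^t\in C_j\}$ into pieces of masses $\pi_{ij}$. Match corresponding pieces by measure-preserving bijections. The resulting aligning bijection has $B=B_{\rm pt}\le W+2\varepsilon$.

**Part 3.** Take a finite net in (A.2) and approximate its members by simple maps. This gives a finite partition $(U_i)$ of $\mathcal X^s$ such that every $\ell(\cdot,h)$ is within $\varepsilon/2$, in $L^1$, of a map $F_h$ that is constant on the cells.

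Since $T$ is aligning, $T^{-1}(U_i)$ and $U_i$ have equal mass. Let $T'$ be a measure-preserving bijection between them for each $i$. Then $F_h\circ T=F_h\circ T'$. Both maps are aligning, so $R^t(h\circ T)$ and $R^t(h\circ T')$ are each within $\varepsilon/2$ of $\mathbb E_{\mathbb P^t}\langle F_h\circ T,\eta^t\rangle$. Proposition 1 finishes the proof. ∎

## C Proofs of Theorem 4 and Corollary 5

### C.1 The upper bound

We build one loss in $\mathcal L$ whose Bayes risk detects any substantial averaging of supervisors. The construction chains, over the scales of $\mathcal Y$, the perturbation smoothing used in online learning [21, 22]. At each scale we use exponentially shifted distances, as in [23].

Put $r_j=2^{-j}$ and $N_j=N(r_j/4)\ge2$, and let

$$I=\sum_{j=1}^J\sqrt{r_j\log N_j},\qquad b_j=\frac{\sqrt{r_j\log N_j}}I.$$

Let $(z_{ji})_{i\le N_j}$ be an $r_j/4$-net of $\mathcal Y$. Let $\xi_{ji}$ be independent, with density proportional to $N_j^{-u}$ on $[0,1]$. Define

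$$Z_j(y)=\max_i\Big\{\frac{r_j}4\xi_{ji}-\rho(y,z_{ji})\Big\},\qquad Z=\sum_{j=1}^Jb_jZ_j,\qquad\Phi(f)=\mathbb E\max_y\{f(y)+Z(y)\}.$$

Since $\sum_jb_j=1$, the function $Z$ is 1-Lipschitz and $|Z|\le1$. The functional $\Phi$ is convex on $C(\mathcal Y)$.

**Lemma 9.** *If $f$ is continuous and $g$ is $\lambda$-Lipschitz, then*

$$\Phi(f+g)+\Phi(f-g)-2\Phi(f)\le\lambda r_J+48\lambda^2I^2.$$

*Proof.* We first bound the probability of a near tie. Let $\xi_1,\dots,\xi_N$ be independent with density proportional to $N^{-u}$ on $[0,1]$, where $N\ge2$, and let $c_1,\dots,c_N$ be constants. If $\bar H$ is the survival function of $\xi_i$, its density on $[0,1]$ equals $(\bar H+\frac1{N-1})\log N$.

Put $\theta_i=\max_{k\ne i}(c_k+\xi_k)-c_i$, which is independent of $\xi_i$. The maximizer is almost surely unique, so $\sum_i\mathbb E\bar H(\theta_i)=1$. The probability that the two largest values of $c_i+\xi_i$ are within $u$ of each other is therefore

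$$\sum_i\Pr(\theta_i<\xi_i\le\theta_i+u)\le u\log N\sum_i\Big(\mathbb E\bar H(\theta_i)+\frac1{N-1}\Big)\le3u\log N.\tag{7}$$

Now let $F=f+Z$, and let $y_\pm$ maximize $F\pm g$. The quantity $S=\max(F+g)+\max(F-g)-2\max F$ is nonnegative, and

$$S=(F(y_+)-\max F)+(F(y_-)-\max F)+g(y_+)-g(y_-).$$

Hence $S\le\lambda\rho(y_+,y_-)$ and $F(y_\pm)\ge\max F-\lambda\rho(y_+,y_-)$.

Let $E_j$ be the event that two points at distance greater than $r_j$ both satisfy $F\ge\max F-2\lambda r_j$. If $r_j<\rho(y_+,y_-)\le2r_j$, then $E_j$ occurs. Thus

$$S\le\lambda r_J+\sum_{j=1}^J2\lambda r_j\mathbf 1_{E_j}.$$

Fix $j$ and condition on the other scales. Put

$$V_i=\frac{b_jr_j}4\xi_{ji}+\max_y\{F(y)-b_jZ_j(y)-b_j\rho(y,z_{ji})\}.$$

The second term does not depend on scale $j$, and $\max_iV_i=\max F$. If index $i$ attains $Z_j(y)$, then $V_i\ge F(y)$. Also $\rho(y,z_{ji})\le r_j/2$ for this index, because $Z_j(y)\ge-r_j/4$.

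So two points at distance greater than $r_j$ have different attaining indices. On $E_j$, the two largest $V_i$ are therefore within $2\lambda r_j$. Applying (7) with $u=8\lambda/b_j$ gives $\Pr(E_j)\le24\lambda\log N_j/b_j$. Finally,

$$\mathbb ES\le\lambda r_J+48\lambda^2\sum_j\frac{r_j\log N_j}{b_j}=\lambda r_J+48\lambda^2I^2.\qquad∎$$

**Lemma 10.** *There is $\ell\in\mathcal L$ such that, for every random $V\in\mathcal P$ and every $\lambda>0$,*

$$\mathbb E\phi_\ell(V)-\phi_\ell(\mathbb EV)\ge\lambda\,\mathbb E\|V-\mathbb EV\|-2\lambda r_J-192\lambda^2I^2.$$

*Proof.* Let $\phi(p)=\sup_{f\in C(\mathcal Y)}\{\langle f,p\rangle-\Phi(f)\}$. The envelope $\tilde f(y)=\max_{y'}\{f(y')-\rho(y,y')\}$ is 1-Lipschitz and at least $f$. Since $Z$ is 1-Lipschitz, $\Phi(\tilde f)=\Phi(f)$. Adding a constant to $f$ does not change the objective. The supremum may thus be restricted to the sequence $(f_i)$ of Section A. Hence $\phi=\phi_\ell$ for the loss $\ell(\cdot,i)=\Phi(f_i)-f_i$, which lies in $\mathcal L$.

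Let $p=\mathbb EV$. Let $g_V$ be the first $f_i$ with $\langle f_i,V-p\rangle\ge\|V-p\|-\varepsilon$, and put $g=g_V-\mathbb Eg_V$. Then $g$ is 2-Lipschitz and has mean zero, and

$$\mathbb E\langle g,V\rangle=\mathbb E\langle g_V,V-p\rangle\ge\mathbb E\|V-p\|-\varepsilon.$$

For any fixed $f$, Jensen's inequality gives $\mathbb E\Phi(f-\lambda g)\ge\Phi(f)$. Lemma 9 then yields

$$\mathbb E\Phi(f+\lambda g)\le\Phi(f)+2\lambda r_J+192\lambda^2I^2.$$

Using $f+\lambda g$ in the definition of $\phi(V)$, we obtain

$$\mathbb E\phi(V)\ge\langle f,p\rangle-\Phi(f)+\lambda(\mathbb E\|V-p\|-\varepsilon)-2\lambda r_J-192\lambda^2I^2.$$

Take the supremum over $f$ and let $\varepsilon\to0$. ∎

**Proof of (2).** Let $T$ be aligning. By (4) and (6), $\int\phi_\ell\,d(\mu^t-\mu^\#)\le\delta'+B(T)$. Apply Lemma 10 to $V=\eta^t(X)$ conditionally on $T(X)$, and average. This gives

$$W\le B(T)+\mathbb E\|\eta^t-\eta^\#\circ T\|\le B(T)+2r_J+192\lambda I^2+\frac{\delta'+B(T)}\lambda.$$

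Let $B(T)\to\delta$ by Theorem 3(1), and minimize over $\lambda$. Since $2\sqrt{192}<28$, we obtain (2). The bijection comes from Theorem 3(2) and Proposition 1. ∎

### C.2 The lower bound

We use the occupation measure of a martingale that reveals the label slowly. Martingales with variation of the corresponding order appear in [24].

**A local packing.** Fix $r$ with $N(r)\ge2$. Let $P(u)$ be the largest size of a set that lies in a ball of radius $2u$ and has pairwise distances greater than $u$. Then $N(u)\le N(2u)P(u)$, and $N(u)=P(u)=1$ for $u\ge1$. Hence $\log N(r)\le\sum_{i\ge0}\log P(2^ir)$.

Some $r'=2^ir$ therefore satisfies $r'\log P(r')\ge\frac12r\log N(r)$. With $m=\lfloor\log_2P(r')\rfloor\ge1$, we obtain $2^m$ labels with pairwise distances in $(r',4r']$, and

$$r'\ge r,\qquad r'm\ge\tfrac14r\log N(r).\tag{8}$$

For measures on these labels, $r'\,\mathrm{TV}(p,q)\le\|p-q\|\le4r'$.

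**The two domains.** Identify these labels with the leaves of a binary tree of depth $m$. For a node $v$ of depth $|v|$, let $u_v$ be the uniform distribution on the leaves below it. Fix an integer $k\ge1$. For an internal node $v$ with children $v0,v1$, put

$$p_{v,x}=\Big(1-\frac x{2k}\Big)u_{v0}+\frac x{2k}u_{v1},\qquad0\le x\le2k.$$

Let $\mu^s$ give mass $2^{-|v|}\min(i,2k-i)/(mk^2)$ to $p_{v,i}$, for each internal $v$ and $i=1,\dots,2k-1$. These masses sum to one. Obtain $\mu^t$ by splitting each atom $p_{v,i}$ equally between $p_{v,i-1/2}$ and $p_{v,i+1/2}$. Both laws are realized by step-function supervisors on $[0,1]$ with the uniform distribution.

**The deficiencies.** By (4) and Jensen's inequality, $\delta=0$. Let $\phi$ be convex and 1-Lipschitz. By convexity, replacing the half steps by whole steps can only increase $\int\phi\,d\mu^t$. Summation by parts gives

$$\sum_{i=1}^{2k-1}\min(i,2k-i)\Big[\frac{\phi(p_{v,i-1})+\phi(p_{v,i+1})}2-\phi(p_{v,i})\Big]=\frac{\phi(u_{v0})+\phi(u_{v1})}2-\phi(u_v).$$

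Multiply by $2^{-|v|}$ and sum over internal nodes. The sum telescopes to the average of $\phi(u_v)$ over the leaves minus its value at the root, which is at most $4r'$. Thus $\delta'\le4r'/(mk^2)$.

**The separation.** Let $q=p_{v,x}$ be an atom of $\mu^t$ and $p=p_{w,i}$ an atom of $\mu^s$. Since $x$ is a half-integer, $\mathrm{TV}(p,q)\ge1/(4k)$ in each of the three possible cases:

- If $w=v$, then $\mathrm{TV}(p,q)=|x-i|/(2k)$.
- If $w$ is a proper ancestor of $v$, then $p$ gives equal mass to the two subtrees of $v$. Their masses under $q$ differ by at least $1/(2k)$.
- Otherwise, $p$ gives no mass to one subtree of $v$, while $q$ gives it at least $1/(4k)$.

Hence $W\ge r'/(4k)$. Take $k=\lceil\sqrt{4r'/(m\varepsilon)}\rceil$. Then $\delta+\delta'\le\varepsilon$, and by (8),

$$W\ge\tfrac18\min\Big\{r',\tfrac12\sqrt{\varepsilon r'm}\Big\}\ge\tfrac1{32}\min\Big\{r,\sqrt{\varepsilon r\log N(r)}\Big\}.\qquad∎$$

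### C.3 Proof of Corollary 5

Let $\Omega$ be the supremum in (3). Taking $r=1/4$ shows that $\Omega\ge\sqrt\varepsilon/4$. If $\Omega\ge1/8$, the trivial bound $\omega\le1$ suffices. Otherwise, let $J$ be the largest integer with $2^{-J-2}>\Omega$. For $r>\Omega$, we have $\sqrt{\varepsilon r\log N(r)}\le\Omega$. So (2) gives $\omega(\varepsilon)\le\varepsilon+16\Omega+56J\Omega$, and $J=O(\log(2/\varepsilon))$.

For $K$ classes, $N(r)=K$ when $r<1$. For the ball, $(2r)^{-m}\le N(r)\le(1+1/r)^m$. In these two cases, and when $\alpha<1$, let $J\to\infty$ in (2), use $\omega\le1$, and take $r=1/4$ in (3). When $\alpha>1$, take both $2^{-J}$ and $r$ of order $\varepsilon^{1/(1+\alpha)}$. ∎

## D Proof of Theorem 6

Here $c,C$ depend only on $d,\beta,\kappa$ and may change from line to line. Norms of functions on $\mathcal X^t$ are taken under $\mathbb P^t$.

### D.1 The upper bound

The first step uses the plug-in argument of [18], made uniform over thresholds. The second uses binning on fresh data, as in calibration [25].

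Replace $\beta$ by $\min(\beta,d/3)$, which preserves (A.3), and put $\sigma=n^{-\beta/(2\beta+d)}$ with this new $\beta$. Then $\sigma=\max(\gamma_n,n^{-1/5})$, so we must prove $\mathbb EB(\widehat T)\le\delta+C\sigma^2$. At the cost of a constant, we may assume that we have two independent samples of size $n$.

**Step 1: grouping.** Divide $[0,1]^d$ into cubes $Q$ of side $1/m$, where $m=\lceil n^{1/(2\beta+d)}\rceil$. Then

$$m^{-\beta}\le\sigma,\qquad\mathbb P^t(Q)\le\kappa\sigma^3,\qquad n\mathbb P^t(Q)\ge c\sigma^{-2}.$$

On each cube, let $g$ be the average label in the first sample, rounded down to a multiple of $\sigma$. Set $g=0$ on empty cubes. Let $A_j$ be the level sets of $g$, of which there are at most $2/\sigma$. Let $\bar\eta$ equal, on $A_j$, the $\mathbb P^t$-average $\bar\eta_j$ of $\eta^t$ over $A_j$. We claim that

$$\mathbb E\,\delta(\bar\eta)\le\delta+C\sigma^2.\tag{9}$$

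By Chernoff's bound, every cube contains at least $c\sigma^{-2}$ sample points, except with probability at most $m^de^{-c\sigma^{-2}}\le C\sigma^2$. Since $\delta(\bar\eta)\le1$, we may condition on sample locations with this property. The variables $e_Q=\sigma+\sup_Q|g-\eta^t|$ are then independent. By Hoeffding's inequality and the Hölder condition,

$$\Pr(e_Q\ge u\sigma)\le Ce^{-cu^2}.$$

A convex 1-Lipschitz function on $[0,1]$ is an affine function plus a mixture, of total mass at most one, of the functions $|\cdot-\tau|$. Since $\bar\eta$ and $\eta^t$ have the same mean, (4) gives

$$\delta(\bar\eta)-\delta\le\sup_{\tau\in[0,1]}\int(|\eta^t-\tau|-|\bar\eta-\tau|)\,d\mathbb P^t.\tag{10}$$

Let $\chi=1$ where $g\ge\tau$ and $\chi=-1$ elsewhere. It is constant on each $A_j$, so $\int|\bar\eta-\tau|\,d\mathbb P^t\ge\int\chi\,(\eta^t-\tau)\,d\mathbb P^t$. At a point of $Q$ where $\chi\,(\eta^t-\tau)<0$, the threshold $\tau$ lies between $g$ and $\eta^t$, so $|\eta^t-\tau|\le e_Q-\sigma$.

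Round $\tau$ down to a multiple $\tau'$ of $\sigma$. The integral in (10) is then at most $2S_{\tau'}$, where

$$S_{\tau'}=\sum_Qe_Q\,\mathbb P^t\big(Q\cap\{|\eta^t-\tau'|\le e_Q\}\big).$$

Split according to $2^l\sigma\le e_Q<2^{l+1}\sigma$ and use the bound on the density of $\mu^t$. For $k=1,2$, this gives

$$\sum_Q\mathbb E\Big[e_Q^k\,\mathbb P^t\big(Q\cap\{|\eta^t-\tau'|\le e_Q\}\big)\Big]\le\sum_{l\ge0}Ce^{-c4^l}(2^{l+1}\sigma)^k\,\kappa2^{l+2}\sigma\le C\sigma^{k+1}.$$

Thus $\mathbb ES_{\tau'}\le C\sigma^2$. By independence,

$$\operatorname{Var}S_{\tau'}\le C\sigma^3\max_Q\mathbb P^t(Q)\le C\sigma^6.$$

There are at most $2/\sigma$ values of $\tau'$. Hence

$$\mathbb E\max_{\tau'}S_{\tau'}\le C\sigma^2+\Big(\sum_{\tau'}\operatorname{Var}S_{\tau'}\Big)^{1/2}\le C\sigma^2,$$

which proves (9).

**Step 2: estimating the group averages.** Let $a_j=\mathbb P^t(A_j)$. Using the second sample, define $\widehat\eta$ on $A_j$ as $\min\{1,(na_j)^{-1}\sum_iY_i\mathbf 1_{A_j}(X_i)\}$. Conditionally on the first sample,

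$$\mathbb E\|\widehat\eta-\bar\eta\|_1\le\sum_j\sqrt{a_j/n}\le\sqrt{2/(\sigma n)}\le\sqrt2\,\sigma^2,\tag{11}$$

because $n\sigma^5\ge1$.

**Step 3: the map.** Apply Lemma 8 to $\widehat\eta$ to obtain weights $w_j$. Subdivide the cubes $Q$ into cubes $Q'$ so small that (A.3) forces $\eta^t$ to oscillate by at most $\sigma^2$ on each. On every $Q'\subset A_j$, let $\widehat T$ push $\mathbb P^t(\cdot\mid Q')$ to $w_j\mathbb P^s/a_j$. The pair $(g,\widehat\eta)$ takes finitely many values, so these choices are measurable in the data.

The map $\widehat T$ is aligning, and for $Q'\subset A_j$,

$$\Pr(X\in Q'\mid\widehat T(X)=z)=w_j(z)\,\mathbb P^t(Q')/a_j.$$

Replacing $\eta^t$ by its average on each $Q'$ shows that $|\eta^\#-\sum_jw_j\bar\eta_j|\le\sigma^2$. By Lemma 8 and (5),

$$B(\widehat T)\le\delta(\widehat\eta)+\|\widehat\eta-\bar\eta\|_1+\sigma^2\le\delta(\bar\eta)+2\|\widehat\eta-\bar\eta\|_1+\sigma^2.$$

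Now (9) and (11) prove part 1. ∎

### D.2 The lower bounds

We use three standard facts [26, Chapter 2].

- **Assouad's lemma.** Suppose that laws indexed by a hypercube have Kullback–Leibler divergence at most $1/2$ between neighbors. Then every estimator misses, in expectation, at least a quarter of the coordinates at some vertex.
- **The Varshamov–Gilbert bound.** For $k\ge8$, there are at least $2^{k/8}$ points of $\{\pm1\}^k$ with pairwise Hamming distances at least $k/8$.
- **Fano's inequality.** A test among $L$ laws with pairwise divergences at most $H$ errs, under one of them, with probability at least $1-(H+\log2)/\log L$.

In both constructions below, $\mathbb P^s$ and $\mathbb P^t$ are uniform on $[0,1]^d$, and all supervisors take values in $[0.15,0.85]$. On this interval, the divergence between Bernoulli laws with means $p$ and $q$ is at most $10(p-q)^2$.

Let $\eta_0(x)=\frac14+\frac{x_1}2$. Let $\Lambda$ be the piecewise linear function with values $0,1,0,-1,0$ at $0,\frac14,\frac12,\frac34,1$. It is 4-Lipschitz, satisfies $\Lambda(1-u)=-\Lambda(u)$, and maps the uniform law on $[0,1]$ to the uniform law on $[-1,1]$.

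Take the squared loss, with predictions clipped to $[0,1]$, and $h=\eta^s$. Then

$$R^t(h\circ T)-R^s(h)=\|\eta^s\circ T-\eta^t\|_2^2+\int p(1-p)\,d(\mu^t-\mu^s)(p).$$

Since $p(1-p)$ is 1-Lipschitz, every $T$ satisfies

$$D(T)^2\le G(T)+W.\tag{12}$$

**First family.** Let $m=\lceil n^{1/(2\beta+d)}\rceil$ and $a=m^{-\beta}/10$. On $[0,1]^d$, put

$$\psi(u)=b(u)\Lambda(u_2),\qquad b(u)=\min_{i\ne2}\min(u_i,1-u_i)^\beta.$$

The function $\psi$ vanishes on the boundary and has $\beta$-Hölder constant at most 5. For each grid cube $Q$ of side $1/m$, let $\psi_Q$ be $\psi$ in the local coordinates of $Q$, and zero elsewhere. For signs $\theta=(\theta_Q)$, define

$$\eta_\theta=\eta_0+a\sum_Q\theta_Q\psi_Q.$$

Its Hölder constant is at most $3/2$.

The target supervisor is $\eta_\theta$, and the source supervisor is the one with all signs positive. Reflect the second coordinate within the interior of each cube with $\theta_Q=-1$. This is an aligning bijection with $D=0$. Hence $W=\delta=0$ and $\mu^t=\mu^s$.

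We check that $\mu^s$ has density at most 4. If $\beta=1$, then $\partial_1\eta^s\ge\frac12-\frac1{10}$ almost everywhere, which suffices. If $\beta<1$, condition on the local coordinates $(u_i)_{i\ne2}$. The law of $\eta^s$ is then an equal mixture of $m$ uniform laws, on intervals of length $2ab$ whose centers are spaced by $1/(2m)$. Its density is at most

$$\frac{4abm+1}{2abm}=2+\frac1{2abm}.$$

Since $\mathbb E[1/b]<\infty$ and $am\to\infty$, the unconditional density is at most 4 for large $n$. Thus (A.3) holds.

Neighboring sample laws have divergence at most $40na^2m^{-d}\le0.4$. Estimate each $\theta_Q$ by the sign that best fits $\eta^s\circ\widehat T$ in $L^1(Q)$. Each wrong sign contributes at least $am^{-d}\int|\psi|$ to $D(\widehat T)$. By Assouad's lemma, some $\theta$ has

$$\mathbb E D(\widehat T)\ge c\gamma_n.$$

We always have $B_{\rm pt}\ge D$. For injective maps, $D=\int|\eta^s-\eta^\#|\,d\mathbb P^\#\le B\le3G$. This proves part 3. For arbitrary maps, (12) and Jensen's inequality give $\mathbb EG(\widehat T)\ge c\gamma_n^2$, while $\delta=0$.

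**Second family.** Let $\eta^s=\eta_0$, $k=\lceil n^{1/5}\rceil$ and $a=10^{-6}k^{-2}$. For $\theta\in\{\pm1\}^k$, put

$$v_\theta(x)=\theta_i\Lambda(kx_1-i+1)\quad\text{for }x_1\in\big[\tfrac{i-1}k,\tfrac ik\big],\qquad\eta^t=\eta_0+av_\theta.$$

Since $\partial_1\eta^t\in[\frac14,\frac34]$ almost everywhere, (A.3) holds. Also $W\le a$.

For a convex 1-Lipschitz $\phi$,

$$\int(\phi(\eta_0)-\phi(\eta^t))\le-a\int\phi'(\eta_0)\,v_\theta.$$

The function $v_\theta$ has mean zero on each of the $k$ intervals. The oscillations of the monotone function $\phi'(\eta_0)$ on these intervals sum to at most 2. By (4), it follows that $\delta\le2a/k$.

Restrict $\theta$ to a Varshamov–Gilbert set. We claim that no map $T$ has $G(T)\le a/100$ for two distinct members $\theta,\theta'$. Suppose that one does, and let $v=v_\theta-v_{\theta'}$. Then $|v|\le2$, $v$ is $8k$-Lipschitz in $x_1$, $\int v=0$, and $\int v^2\ge\frac18\cdot\frac43=\frac16$.

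Take $h=(2+v)/4$ and the loss $\ell(y,z)=yz$, with $z$ clipped to $[0,1]$. The two target risks differ by $\frac a4\int v\cdot(v\circ T)$. Both are within $a/100$ of the same source risk, so

$$\int v\cdot(v\circ T)\le0.08.$$

On the other hand, (12) gives

$$\int|T(x)_1-x_1|\,dx=2\|\eta_0\circ T-\eta_0\|_1\le2(\sqrt{1.01a}+a)\le5\sqrt a.$$

Therefore

$$\int v\cdot(v\circ T)\ge\tfrac16-2\cdot8k\cdot5\sqrt a=\tfrac16-0.08>0.08.$$

This contradiction proves the claim.

A learner thus defines a test: output the unique $\theta$ for which $G(\widehat T)\le a/100$, if there is one. The pairwise divergences are at most $40na^2\le40\cdot10^{-12}k$. By Fano's inequality, for large $n$ some $\theta$ has $\Pr(G(\widehat T)>a/100)\ge\frac12$. For this $\theta$,

$$\mathbb EG(\widehat T)-\delta\ge\frac a{200}-\frac{2a}k\ge cn^{-2/5}.$$

Using whichever of the two families gives the larger bound proves part 2. ∎
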